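# A Short Proof of Global Convergence for a Regularized Newton Method with Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the global convergence theorem of Li, Qin and Wang for their regularized Newton method with two correction steps. One identity for the predicted reduction replaces their trust region subproblems, step length estimates and case distinction. We show that if the objective function is convex, twice continuously differentiable and bounded below, and its gradient is Lipschitz continuous, then the method stops or its gradient norms have lower limit zero. The original assumption of a Lipschitz continuous Hessian is not needed.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and twice continuously differentiable. The problem of interest is

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

Write $g=\nabla f$ and $H=\nabla^2 f$, and put $g_k=g(x_k)$ and $H_k=H(x_k)$ at an iterate $x_k$. All norms are Euclidean.

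Convexity makes $H_k$ positive semidefinite, but the Newton step $-H_k^{-1}g_k$ need not exist. Regularized Newton methods therefore use the matrix $H_k+\lambda_kI$ with $\lambda_k>0$. Li, Fukushima, Qi and Yamashita [1] and Polyak [2] studied such methods with $\lambda_k$ tied to $\|g_k\|$.

Once this matrix has been factorized, further steps are cheap. Fan and Yuan [3] used it to correct the regularized step for monotone equations. Fan [4] added a second step to the Levenberg–Marquardt method and took the sum of two model reductions as the predicted reduction. Zhou and Chen [5] studied a two-step method of this kind for (1.1).

Li, Qin and Wang [6] use both corrections. Their main result [6, Theorem 2.1] assumes that the convex function $f$ is bounded below and that $g$ and $H$ are Lipschitz continuous. It states that the algorithm stops or $\liminf_{k\to\infty}\|g_k\|=0$.

Our purpose is to prove this theorem more simply, for the same algorithm and all its admissible parameters. The main ingredient is identity (2.9), which writes the predicted reduction as a sum of nonnegative terms. The proof then closes by bounding the regularization parameter. That last idea is standard for one-step methods; see Ueda and Yamashita [7] and Bergou, Diouane and Kungurtsev [8].

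Section 2 recalls the algorithm and contains the whole proof. Section 3 compares it with earlier arguments, and Section 4 concludes.

## 2. The Algorithm and a Proof of Its Global Convergence

We begin with the quantities used in [6]. Given $x_k$ and $\lambda_k>0$, the matrix $B_k=H_k+\lambda_kI$ is symmetric positive definite. Define $d_k$, $s_k$, $y_k$ and $\tilde s_k$ by

$$B_kd_k=-g_k,\qquad B_ks_k=-g_k+\lambda_kd_k,\qquad y_k=x_k+s_k,\qquad B_k\tilde s_k=-g(y_k). \tag{2.1}$$

The trial point is $y_k+\tilde s_k$. The actual and predicted reductions are

$$Ared_k=f(x_k)-f(y_k+\tilde s_k), \tag{2.2}$$

$$Pred_k=-\Big(g_k^Ts_k+\tfrac12s_k^TH_ks_k\Big)-\Big(g(y_k)^T\tilde s_k+\tfrac12\tilde s_k^TH_k\tilde s_k\Big). \tag{2.3}$$

**Algorithm 2.1** ([6]).

*Step 1.* Choose $x_0\in\mathbb R^n$, $\varepsilon\ge0$, $\mu_0>m>0$ and $0<p_0\le p_1\le p_2<1$. Start with $k=0$.

*Step 2.* Terminate if $\|g_k\|\le\varepsilon$.

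*Step 3.* With $\lambda_k=\mu_k\|g_k\|$, compute the vectors in (2.1).

*Step 4.* Let $r_k=Ared_k/Pred_k$. Take $x_{k+1}=y_k+\tilde s_k$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ otherwise.

*Step 5.* Put

$$\mu_{k+1}=\begin{cases}4\mu_k, & r_k<p_1,\\ \mu_k, & p_1\le r_k\le p_2,\\ \max\{\mu_k/4,\,m\}, & r_k>p_2.\end{cases} \tag{2.4}$$

Increase $k$ by one and return to Step 2.

By induction $\mu_k\ge m$, so $\mu_k$ increases only when $r_k<p_1$.

**Assumption 2.1.** The function $f$ is convex and twice continuously differentiable, and there is $L>0$ such that $\|g(y)-g(x)\|\le L\|y-x\|$ for all $x,y\in\mathbb R^n$.

Under this assumption the eigenvalues of every $H(x)$ lie in $[0,L]$. Taylor's formula then gives

$$f(x+v)-f(x)-g(x)^Tv\le\tfrac L2\|v\|^2\qquad\text{for all }x,v\in\mathbb R^n. \tag{2.5}$$

**Lemma 2.1.** *Let Assumption 2.1 hold. At every iteration that does not terminate in Step 2,*

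$$Pred_k\ge\frac{\|g_k\|^2}{2(L+\lambda_k)}>0 \tag{2.6}$$

*and*

$$1-r_k\le\frac{2L}{\lambda_k}. \tag{2.7}$$

**Proof.** We drop the index $k$, so that $g$ and $H$ without an argument mean $g_k$ and $H_k$. Take the inner product of $Bs=-g+\lambda d$ with $d$ and then with $s$. Since $Bd=-g$, this gives

$$-g^Ts=g^TB^{-1}g+\lambda\|d\|^2,\qquad -g^Ts-s^THs=\lambda\|s\|^2-\lambda d^Ts. \tag{2.8}$$

Add these equations, and substitute the sum and $g(y)=-B\tilde s$ into (2.3). We obtain

$$2\,Pred=g^TB^{-1}g+\lambda\big(\|d\|^2-d^Ts+\|s\|^2\big)+\tilde s^T(H+2\lambda I)\tilde s. \tag{2.9}$$

The eigenvalues of $H$ lie in $[0,L]$, and $d^Ts\le\frac12(\|d\|^2+\|s\|^2)$. Hence

$$Pred\ge\frac{\|g\|^2}{2(L+\lambda)}+\frac\lambda4\big(\|s\|^2+\|\tilde s\|^2\big), \tag{2.10}$$

which proves (2.6). Now apply (2.5) from $x$ to $y$ and from $y$ to $y+\tilde s$. As $H$ is positive semidefinite,

$$Pred-Ared\le\frac L2\big(\|s\|^2+\|\tilde s\|^2\big)\le\frac{2L}{\lambda}\,Pred,$$

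where the last step uses (2.10). Division by $Pred$ gives (2.7). ♢

In particular, $r_k$ is well defined and $f(x_k)$ is nonincreasing.

**Theorem 2.1.** *Let Assumption 2.1 hold and let $f$ be bounded below. Then either Algorithm 2.1 stops after finitely many iterations, or*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** Suppose that neither alternative holds. Then no $g_k$ vanishes, and there is $\tau>0$ with $\|g_k\|\ge\tau$ for all $k$.

Whenever $\mu_k$ increases we have $r_k<p_1$, so (2.7) gives $\mu_k\tau\le\lambda_k<2L/(1-p_1)$. Each increase is by a factor of four, and therefore

$$\mu_k\le M:=\max\Big\{\mu_0,\ \frac{8L}{(1-p_1)\tau}\Big\}\qquad\text{for all }k. \tag{2.11}$$

An iteration with $r_k\ge p_1$ accepts its trial point. By (2.6), it lowers $f$ by at least

$$p_1Pred_k\ge\frac{p_1\|g_k\|^2}{2(L+M\|g_k\|)}\ge\frac{p_1\tau^2}{2(L+M\tau)}>0,$$

because $t^2/(L+Mt)$ is increasing for $t>0$. Since $f(x_k)$ is nonincreasing and bounded below, there are only finitely many such iterations. Thus $\mu_{k+1}=4\mu_k$ for all large $k$, which contradicts (2.11). ♢

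The hypotheses of [6, Theorem 2.1], including the standing convexity assumption of that paper, imply those of Theorem 2.1. The original result therefore follows in full.

## 3. Comparison with Earlier Proofs

The only earlier proof for Algorithm 2.1 known to us is the one in [6]. The table shows what replaces each of its parts.

| Task | Proof in [6] | Proof in Section 2 |
|---|---|---|
| Bound $Pred_k$ below | Two trust region subproblems, Powell's decrease bound for each, and a comparison of the model at $d_k$ and $s_k$ | Identity (2.9), obtained from two inner products |
| Control $r_k$ | Bounds for $\lVert s_k\rVert$ and $\lVert\tilde s_k\rVert$ in terms of $\lVert d_k\rVert$, the latter using the Lipschitz Hessian, then asymptotic estimates | Taylor's formula and the same identity |
| Reach a contradiction | Separate cases of finitely and infinitely many accepted steps, the second using summability of the steps and convergence of $x_k$ | The single bound (2.11) |

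The saving comes from keeping $\|s_k\|^2+\|\tilde s_k\|^2$ in (2.10). The same quantity bounds the model error, so neither step length has to be estimated.

For one-step methods, lower bounds of the form (2.10) are known. One appears in the proof of Proposition 1 of Rahbarnia, Monnet and Orban [9]. That proposition, like [8, Assumption 2.1], requires the step to achieve a fixed fraction of the Cauchy decrease of the *regularized* model.

The corrected step can fail this requirement. If $H_k=0$, then $s_k=-2g_k/\lambda_k$ and

$$g_k^Ts_k+\tfrac12s_k^TB_ks_k=0,$$

so the regularized model does not decrease at all. Those results therefore cannot simply be quoted for Algorithm 2.1. Identity (2.9) gives the required bound directly and covers the second correction at the same time.

## 4. Concluding Remarks

We have derived the global convergence theorem of [6] from one algebraic identity, Taylor's formula and the update rule for $\mu_k$. The proof applies to every convex, twice continuously differentiable function that is bounded below and has a Lipschitz continuous gradient. It uses neither Lipschitz continuity of the Hessian nor the existence of a minimizer.
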